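# Finite-Time Consensus with a Few Repulsive Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time to consensus for the randomized algorithm with attractive and repulsive links of Shi, Proutiere, Johansson and Johansson. When the attractive weight is one and the attractive graph is connected, this algorithm reaches exact consensus almost surely, however strong the repulsion. We assume that the selection probabilities on each type of link are symmetric and bounded below by a small constant. Without repulsion, the expected consensus time is then polynomial in the number $n$ of nodes. We show that with a single repulsive link its worst case is $\exp(\Theta(\sqrt n))$. The lower bound holds on a graph of maximum degree three, for every sequence of positive repulsive weights. The worst case has the same form for any fixed positive number of repulsive links. With at most $r$ repulsive links, $1\le r\le n$, its logarithm is $\sqrt{rn}$ up to powers of $\log n$.

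## I. Introduction

Signed graphs model networks in which some interactions work against agreement, through faults, attacks or hostility [1]–[4]. In the gossip model of Shi et al. [1], a randomly selected node moves toward a neighbor over an attractive link and away from it over a repulsive link. Most results on this model and its variants [2], [3] concern whether the states converge.

One result of [1] suggests a complete defense against repulsion. Suppose an attracted node simply copies its neighbor, and the attractive graph has a spanning tree. Then consensus is reached in finite time for arbitrary repulsive weights [1, Prop. 10]. The accompanying bound on the expected time is $(n-1)(n/p_*)^{n-1}$, where $p_*$ is the least positive selection probability. We know of no later improvement.

Without repulsion, the copying rule is the voter model [5], whose consensus time on undirected graphs is polynomial [6], [7]. Exponential times are known when the selection rule is changed at every node [8]. Signed voter models [9] are different, since their negative links reverse a binary opinion and so destroy consensus once it is reached.

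In this paper we ask how long a single repulsive link can postpone the consensus that it cannot prevent. We assume unit attractive weight, a connected attractive graph, and symmetric selection probabilities bounded below by a small constant. The contributions are as follows.

- We construct graphs of maximum degree three on which one repulsive link, of any positive strength, delays consensus for time $e^{c\sqrt n}$.
- We prove that a fixed number of repulsive links never makes the expected time exceed $e^{C\sqrt n}$.
- For $1\le r\le n$ repulsive links, we place the logarithm of the worst-case expected time between $c\sqrt{rn}$ and $C(\sqrt{rn\log n}+r\log^2n)$.

Several tools are borrowed. Duality with coalescing walks is from [5]. The $t^{-1/2}$ density bound goes back to Griffeath; see [10, Prop. 4]. Delaying coalescence and halving the number of walkers in rounds follows Oliveira [6]. The lower bound uses the standard device of correcting a Lyapunov function by a resolvent, and is guided by the principle that weak perturbations of a voter model act through an averaged drift [11].

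Section II defines the problem, and Section III gives the slow networks. Section IV proves a general upper bound, which Section V sharpens for a fixed number of links. Section VI concludes.

## II. Problem Definition

### A. Node Pair Selection

Let $\mathcal V=\{1,\dots,n\}$, $n\ge3$, and let $P=[p_{ij}]$ be a stochastic matrix with zero diagonal. In each slot $k=0,1,\dots$, the arc $(j,i)$ is selected with probability $p_{ij}/n$, independently of the past. In the equivalent continuous-time description, arc $(j,i)$ fires at rate $p_{ij}$ and slots occur at rate $n$.

### B. Attractive and Repulsive Graphs

Write $P=P_{\rm att}+P_{\rm rep}$, where the two parts are nonnegative and have disjoint supports. They induce graphs $\mathcal G_{\rm att}$ and $\mathcal G_{\rm rep}$. If $(j,i)$ is selected, only node $i$ changes its state:

$$x_i(k+1)=\begin{cases}x_j(k)&\text{if the arc is attractive},\\ (1+\beta_k)x_i(k)-\beta_kx_j(k)&\text{if it is repulsive},\end{cases}$$

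where $\beta_k\ge0$. This is the algorithm of [1] with $\alpha_k\equiv1$.

**Definition 1.** The network is *$p$-admissible* if $P_{\rm att}$ and $P_{\rm rep}$ are symmetric, $\mathcal G_{\rm att}$ is connected, and every positive entry of $P$ is at least $p$. A *link* is a pair of opposite arcs.

Let $L_{\rm att}$ be the weighted Laplacian of $\mathcal G_{\rm att}$, and let $h_t=e^{-tL_{\rm att}}$ be the transition kernel of its random walk.

### C. Problem of Interest

**Definition 2.** Let $T_0$ be the first slot at which all states are equal. Let $\mathcal T_p(n,r)$ be the supremum of $\mathbf ET_0$ over all $p$-admissible networks with at most $n$ nodes and at most $r$ repulsive links, all sequences $\{\beta_k\}$, and all initial values.

Propositions 1–3 below give the following. There is an absolute $p_0>0$ such that, for fixed $0<p\le p_0$ and large $n$,

$$\log\mathcal T_p(n,r)=\Theta(\sqrt n)\qquad\text{for each fixed } r\ge1,$$

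$$c\sqrt{rn}\le\log\mathcal T_p(n,r)\le C\big(\sqrt{rn\log n}+r\log^2n\big)\qquad\text{for }1\le r\le n.$$

The positive constants $c,C$ may change from line to line. They are absolute in Section III, depend on $p$ in Section IV, and depend on $p$ and $r$ in Section V.

## III. Slow Consensus

**Proposition 1.** *There are absolute constants $p_0,c,n_0>0$ with the following property. For $\bar n\ge n_0$ and $1\le r\le\bar n$, some $p_0$-admissible network with at most $\bar n$ nodes and at most $r$ repulsive links satisfies*

$$\mathbf P(T_0\le K)\le Ke^{-c\sqrt{r\bar n}},\qquad K=1,2,\dots,$$

*whenever all $\beta_k>0$ and each initial value is held by less than $7/8$ of the nodes. For $r=1$ the underlying graph has maximum degree three.*

If the $\beta_k$ and the initial values are integers, then $\max_{i,j}|x_i(k)-x_j(k)|\ge1$ for $k<T_0$. In that case approximate consensus is delayed just as long.

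### A. Example Graphs

The repulsive links will be placed where their effect spreads quickly, while most nodes lie on long paths, where copying is slow. The path lengths grow gradually, which keeps the number of disagreeing neighbors small on average.

Take an integer $m\ge1$, a power of two $M=2^d\ge4$, and $\varepsilon\in(0,1/5]$.

1. Take $m$ left and $m$ right complete binary trees of depth $d-1$. An edge between depths $\ell-1$ and $\ell$ has *level* $\ell$. Join all the leaves by one cycle that alternates between left and right. Its $mM$ edges have level $d$.

2. Replace each edge of level $\ell$ by a path of $s_\ell=2\lceil4^\ell/M\rceil+1$ attractive links. Call these paths *segments* and the original nodes *junctions*.

3. Put $\gamma_1=(1-\varepsilon)/2$ and $\gamma_{\ell+1}=(1-\gamma_\ell)/2$. Along a segment of level $\ell$, use the selection probabilities $\gamma_\ell,1-\gamma_\ell,\gamma_\ell,\dots,\gamma_\ell$. They all lie in $[1/4,3/4]$.

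4. Between a left root $a$ and a right root $b$, use the repulsive selection probability $\varepsilon A_{ab}$. Here $A$ is doubly stochastic, has entries in $\frac1{64}\mathbb Z$, and satisfies $\|A-\mathbf 1\mathbf 1^T/m\|_2\le1/4$.

For $m=1$ take $A=1$, which gives one repulsive link. In general, [12, Thm. 1.1] supplies a sum of 64 permutation matrices of order $m$ whose nontrivial singular values are below $2\sqrt{63}$. Dividing it by 64 gives $A$, with at most $64m$ repulsive links.

The matrix $P$ is stochastic and the network is $(\varepsilon/64)$-admissible. There are at most $3mM$ segments, and

$$2mM^2\le n\le C_1mM^2,\qquad s_\ell\le s_{\ell+1}\le4s_\ell,\qquad\sum_{\ell=1}^d s_\ell2^{-\ell}\le C.\tag{1}$$

Put $\varphi_t(v)=\sum_ah_t(a,v)$ and $\varphi'_t(v)=\sum_bh_t(b,v)$, with sums over the left and right roots respectively. For $\eta\in\{0,1\}^{\mathcal V}$, write $|\eta|=\sum_v\eta_v$.

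**Lemma 1.** *For all $t,\tau>0$, all $v$ and all $\eta$,*

*(i) $\min\{\varphi_t(v),\varphi'_t(v)\}\le2m/n$;*

*(ii) $\int_0^\infty e^{-t/\tau}\varphi_t(v)\,dt\le C+\tau m/n$;*

*(iii) $\big|\langle\varphi_t,\eta\rangle/m-|\eta|/n\big|\le C\sqrt{n/(mt)}$.*

*Statements (ii) and (iii) also hold for $\varphi'$.*

For a fixed value $x_*$, we follow the indicators $\eta_v=1\{x_v\ne x_*\}$. Attraction flips $\eta_v$ at rate

$$c_v=\sum_z[P_{\rm att}]_{vz}1\{\eta_v\ne\eta_z\}.$$

Let $B=\sum_vc_v$, and let $\mathcal A$ be the generator of these flips. For linear forms $X=\langle\psi,\eta\rangle$ and $X'=\langle\psi',\eta\rangle$, symmetry gives

$$\mathcal AX=-\langle L_{\rm att}\psi,\eta\rangle,\qquad \mathcal A(XX')=X\mathcal AX'+X'\mathcal AX+\sum_vc_v\psi_v\psi'_v.\tag{2}$$

**Lemma 2.** *There is a function $Q(\eta)$ with $0\le Q\le CMn$, changing by at most $CM$ under a single flip, such that $\mathcal AQ\ge B-CmM$.*

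Both lemmas are proved in the Appendix. Their constants do not depend on $\varepsilon$.

### B. A Barrier against Consensus

*Proof of Proposition 1.* Consider a repulsive link $\{a,b\}$. If exactly one endpoint holds $x_*$, its update moves it off $x_*$, and an update of the other endpoint cannot produce $x_*$. If both hold $x_*$, nothing changes. If neither does, an update lowers $|\eta|$ by at most one. So, for any positive weights $\beta_k$, repulsion contributes at least $\varepsilon f_0$ to the drift of $|\eta|$, where

$$f_t=\sum_{a,b}A_{ab}\big(y_a+y_b-4y_ay_b\big),\qquad y_v=(h_t\eta)_v.$$

The quantity $f_0$ may be negative, so we replace it by a time average. Put

$$\Phi=\int_0^\infty e^{-t/\tau}f_t\,dt,\qquad\tau=C_0n/m.$$

Let $Y=\langle\varphi_t,\eta\rangle/m$ and $Y'=\langle\varphi'_t,\eta\rangle/m$. Since $y_v^2\le y_v$, the spectral bound on $A$ gives

$$\sum_{a,b}A_{ab}y_ay_b\le mYY'+m(Y+Y')/8.$$

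Hence $f_t/m\ge(Y+Y')/2-4YY'$. The right side is at least $1/32$ when $Y=Y'\in[1/16,1/8]$. By Lemma 1(iii), whenever $n/16\le|\eta|\le n/8$,

$$\Phi/\tau\ge m\big(1/32-C/\sqrt{C_0}\big)\ge m/64,\tag{3}$$

provided $C_0$ is a large absolute constant, which we now fix.

We have $|f_t|\le2m$, and flipping $\eta_v$ changes $f_t$ by at most $3(\varphi_t(v)+\varphi_t'(v))$. Thus $|\Phi|\le Cn$, and by Lemma 1(ii) a flip changes $\Phi$ by at most $C$. Also, (2) gives

$$\mathcal Af_t\ge\partial_tf_t-4\sum_vc_v\varphi_t(v)\varphi'_t(v).$$

Integrating by parts and using Lemma 1(i)–(ii), we obtain

$$\mathcal A\Phi\ge\Phi/\tau-f_0-CBm/n.\tag{4}$$

Now define

$$H=|\eta|+\varepsilon\Phi+\varepsilon^2Q/M.$$

The difference $H-|\eta|$ is bounded by $C\varepsilon n$ in absolute value, and a flip changes it by at most $C\varepsilon$. Repulsive updates have total rate $2\varepsilon m$, and $\mathcal A|\eta|=0$. By (1), (3), (4) and Lemma 2, the full drift of $H$ in the strip $n/16\le|\eta|\le n/8$ is therefore at least

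$$m\Big(\frac\varepsilon{64}-C\varepsilon^2\Big)+B\Big(\frac{\varepsilon^2}M-\frac{C\varepsilon}{M^2}\Big).\tag{5}$$

Put $\theta=\varepsilon^2/(8M)$. Fix a small absolute $\varepsilon$ and then a large power of two $M_0$, so that for $M\ge M_0$:

- the expression (5) is at least $4\theta(B+2\varepsilon m)$;
- the jumps of $H$ are at most 2 in absolute value;
- $\big|H-|\eta|\big|\le n/200$ and $n\ge800$.

The total jump rate of $\eta$ is at most $B+2\varepsilon m$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. So $e^{-\theta H}$ is a supermartingale until $|\eta|$ leaves the strip. Starting from $|\eta|=\lfloor3n/32\rfloor$, an exit below $n/16$ lowers $H$ by at least $n/50$. By optional stopping, this exit has probability at most $e^{-\theta n/50}\le e^{-cmM}$.

Initially $|\eta|>n/8$ for every $x_*$. Consensus by slot $K$ thus requires such a downward exit, for some $x_*$, beginning at one of the slots $0,\dots,K-1$. At any slot at most one $x_*$ has $|\eta|=\lfloor3n/32\rfloor$, and the current state determines it. A union bound gives $\mathbf P(T_0\le K)\le Ke^{-cmM}$.

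Finally, take $p_0=\varepsilon/64$, $n_0=C_1M_0^2$ and

$$m=\max\{1,\min(\lfloor r/64\rfloor,\lfloor\bar n/n_0\rfloor)\}.$$

Let $M$ be the largest power of two with $C_1mM^2\le\bar n$. Then $M\ge M_0$ and $mM\ge c\sqrt{r\bar n}$. $\square$

## IV. Consensus Time on General Graphs

**Proposition 2.** *On a $p$-admissible network with at most $r$ repulsive links, $r\ge1$, for all $\{\beta_k\}$ and all initial values,*

$$\log\mathbf ET_0\le C\big(\sqrt{rn\log n}+r\log^2n\big).$$

### A. Tracing States Backward

Let $U$ be the set of endpoints of repulsive links. From a fixed time, follow each node backward through the attractive updates. The resulting *lineages* are coalescing random walks with kernel $h_t$. Let $\xi_t$ be the set they occupy after backward time $t$.

Say that a lineage is *killed* when its current node makes a repulsive update. We add fictitious kills so that the killing rate is exactly one on $U$. The definition of $\xi_t$ ignores kills. If all lineages merge before any is killed, then all states agree at the time from which we started.

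Let $F(S)$ be the probability that the lineages started from $S$ merge into one before any is killed, and put $Z=F(\mathcal V)$. The function $F$ is nonincreasing in $S$.

**Lemma 3.** *For $0<t\le n^2$ and all nodes $z,v$,*

$$h_t(z,v)\le\mathbf P(v\in\xi_t)\le C/\sqrt t.\tag{6}$$

*Moreover, $\mathbf ET_0\le Cn^3Z^{-1}\log(2n/Z)$.*

*Proof.* The first inequality is immediate. For the second, run the attractive updates forward for time $t$, and call the nodes holding a copy of the original state of $v$ its *family*. Then $v\in\xi_t$ exactly when this family is nonempty.

By symmetry the family size is a martingale with steps $\pm1$. It jumps at rate at least $2p$ until it reaches $0$ or $n$. Stop it at $0$ or $b$, where $1\le b\le n$. It reaches $b$ with probability $1/b$, and optional stopping for its square bounds the mean stopping time by $b/(2p)$. Hence $\mathbf P(v\in\xi_t)\le1/b+b/(2pt)$. Taking $b=\lceil\sqrt t\rceil$ proves (6) for $t\ge1$, and the case $t<1$ is trivial.

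Likewise, from any state a family reaches size $0$ or $n$ in mean time at most $n^2/(8p)$. Thus $\mathbf P(|\xi_t|>1)\le n8^{-\lfloor pt/n^2\rfloor}$, which is at most $Z/2$ for $t=(n^2/p)\lceil\log(2n/Z)\rceil$. Each interval of this length therefore ends in consensus with conditional probability at least $Z/2$. Slots occur at rate $n$, and the bound follows. $\square$

It remains to bound $Z$ from below, and we may assume $U\ne\emptyset$. From now on, time means backward time.

A *particle* is a random walk with kernel $h_t$ and its own killing clock, of rate one on $U$. Particles are independent. A *rule* may use the past to delete a particle that shares its node with another particle, which is retained.

**Lemma 4.** *Suppose the initial positions of the particles cover $S$, and let $S_t$ be their occupied set under any rule. Then*

$$F(S)\ge\mathbf E\big[F(S_t);\ \text{no particle is killed by time }t\big].$$

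*Proof.* Let each lineage follow a particle at its node and use that particle's killing clock. If this particle is deleted, the lineage transfers to the retained one. When two lineages meet, they both follow one of their two particles.

Distinct lineages always follow distinct particles, so they have the correct law. They stay within $S_t$, and none is killed unless a particle is. The Markov property and the monotonicity of $F$ give the claim. $\square$

### B. Merging a Small Set

Give each particle a second independent clock of rate one on $U$. Its rings, called *marks*, are harmless and will be used in Section V. An *alarm* is a kill or a mark, and each alarm is a mark with probability $1/2$. The kernel for moving without an alarm is

$$q_t=\exp\big(-t(L_{\rm att}+2\,{\rm diag}\,1_U)\big).$$

It is symmetric, $q_t(u,u)$ is nonincreasing in $t$, and $q_{2t}(u,u)=\sum_vq_t(u,v)^2$. Put $\kappa_u(t)=\sum_vq_t(u,v)$, which is also nonincreasing.

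**Lemma 5.** *For nonempty $S\subseteq\mathcal V$, $u\in U$ and $t\ge0$,*

$$-\log F(S)\le C\big(|S|+|U|\log(2|U|)\big)\log n,\tag{7}$$

$$-\log\kappa_u(t)\le C|U|(\log n+t/n).\tag{8}$$

*Proof.* Cauchy–Schwarz along a path from $v$ to $U$ gives

$$g_v^2\le(n/p)\,\langle g,(L_{\rm att}+2\,{\rm diag}\,1_U)g\rangle$$

for every vector $g$. The least eigenvalue of this matrix is therefore at least $p/n^2$, and $q_t(v,u)\le e^{-pt/n^2}$.

An alarm eventually occurs, so $2\sum_{u\in U}\int_0^\infty q_t(v,u)\,dt=1$. With $T=(n^2/p)\log(4n^3/p)$, it follows that each $v$ has a node $u(v)\in U$ and a time $t_v\le T$ such that $q_{t_v}(v,u(v))\ge1/(4nT)$. For $v\in U$ take $u(v)=v$ and $t_v=0$. For an attractive link $\{v,z\}$ we then have

$$q_{t_v+1+t_z}(u(v),u(z))\ge(4nT)^{-2}pe^{-3}=:\delta\ge n^{-C}.$$

Call a transition between specified nodes, with a specified duration, a *move* if its $q$-probability is at least $\delta$. Since $\mathcal G_{\rm att}$ is connected, moves connect $U$. Walking around a spanning tree, and then repeating the last node, gives a list $u_1,\dots,u_J$ that covers $U$. Here $J\le4|U|$ is a power of two and consecutive entries are joined by moves.

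Fix these moves and the moves from $v$ to $u(v)$. Let $t(u)$ be the longest duration among those with endpoint $u$. Then $q_{2t(u)}(u,u)\ge\delta^2$, and so

$$q_s(u,u)\ge\delta^{2j}\qquad\text{for }s\le2j\,t(u),\quad j=1,2,\dots\tag{9}$$

Start one particle at each $u_j$ and require it to be at $u_j$ at time $2t(u_j)$. Start one at each $v\in S$ and require it to be at $u(v)$ at time $2t(u(v))$, when it is deleted. By (9), these requirements are met without alarms with probability at least $\delta^{2J+3|S|}$.

Next merge the list in dyadic blocks. For a block $I$ of $2^i$ entries, let $z_I$ be an entry with the largest $t(\cdot)$. We require the block to have a single particle, at $z_I$, at time $2^{i+1}t(z_I)$. This already holds for $i=0$.

For $i\ge1$, the particle of each half of $I$ is ready by time $2^it(z_I)$. It reaches $z_I$ along the list in fewer than $2^i$ moves, each of duration at most $t(z_I)$. Inequality (9) with $j=2^i$ covers the remaining time. Each half thus costs a factor $\delta^{3\cdot2^i}$, and each dyadic level a factor $\delta^{6J}$. Lemma 4 now gives

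$$F(S)\ge\delta^{3|S|+2J+6J\log_2J},$$

which proves (7).

For (8), let $G(t)=\langle\mathbf 1,q_t\mathbf 1\rangle$. Jensen's inequality for a stationary walk gives $G(t)\ge ne^{-2|U|t/n}$. Also,

$$2\sum_{u'\in U}\kappa_{u'}(t)=-G'(t)\ge(p/n^2)G(t).$$

Any $u'\in U$ can be reached from $u$ in fewer than $|U|$ moves, so $\kappa_u(t)\ge\delta^{|U|}\kappa_{u'}(t)$. This proves (8). $\square$

*Proof of Proposition 2.* For $t\le n^2$,

$$Z\ge\mathbf E\Big[\exp\Big(-\int_0^t|\xi_s\cap U|\,ds\Big)F(\xi_t)\Big].$$

Jensen's inequality, (6) and (7) give

$$-\log Z\le C|U|\sqrt t+C\big(n/\sqrt t+|U|\log(2|U|)\big)\log n.$$

Take $t=n\log n/|U|$, use $|U|\le\min\{2r,n\}$, and apply Lemma 3. $\square$

## V. Consensus Time with a Fixed Number of Links

For $r=1$, Propositions 1 and 2 differ by a factor $\sqrt{\log n}$ in the exponent. The next result removes it.

**Proposition 3.** *For every $p>0$ and $r\ge1$ there is a constant $C$ such that*

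$$\mathbf ET_0\le e^{C\sqrt n}$$

*on every $p$-admissible network with at most $r$ repulsive links, for all $\{\beta_k\}$ and all initial values.*

Lemma 5 pays a power of $n$ per particle because it prescribes every meeting. Particles that have visited the same node of $U$ can instead be given a common law, and then any partner will do. The following lemma makes this precise and is proved in the Appendix.

**Lemma 6.** *Let $u\in U$, $0<w\le n^2$ and $D=1/(w\,q_{3w}(u,u))$. Then $D\ge2$. Start $N$ particles from $u$ at arbitrary times in $[0,w]$. Under a suitable rule, with probability at least*

$$\exp\big(-CN\log D-C\,1\{N\ge2\}\,(n/\sqrt w)^{1/4}N^{3/4}\big),$$

*no particle is killed by time $3w$, exactly $\lceil N/2\rceil$ remain at that time, and the next alarm of each is a mark at $u$ in $[3w,4w]$.*

*Proof of Proposition 3.* Put $t_0=n/\log^2n$ and $t_i=(5/4)^it_0$. Let $t_*$ be the first $t_i$ that is at least $n\log^2n$, so that $t_*\le n^2$.

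Start one particle at every node and call these particles *free*. Free particles merge whenever they meet. A particle stops being free at its first alarm after $t_0$. If that alarm occurs at $u$ during $[t_i,t_{i+1})$, with $t_i<t_*$, the particle joins the *class* $(u,t_i)$. Until $t_*$ it may merge only within its class. There are at most $C\log n$ classes.

*Merging within a class.* Consider a class $(u,t)$ with $N$ members, and take $w=t/4$ in Lemma 6. With probability $2^{-N}$ all the entry alarms are marks. Apply the lemma in successive rounds of length $3w$ until time $t_*$ is passed, restarting each remaining particle at its mark.

At most $C\log^4n$ rounds are needed, and at least $t_*/t-2$ of them are complete by time $t_*$. After $j$ rounds the class has size $\lceil N2^{-j}\rceil$. Summing over the rounds, we see that with probability at least $e^{-\Gamma}$ the class suffers no kill up to $t_*$ and then has at most $4N2^{-t_*/t}+1$ members, where

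$$\Gamma=C(N+\log^4n)\log D+C(n/\sqrt t)^{1/4}N^{3/4}.$$

In the expectations below, free particles evolve without killing up to $t_0$, and are then removed at their first alarm. They are dominated by $\xi_s$, so (6) applies to them. Given their history, the classes evolve independently. Lemma 4 at time $t_*$, inequality (7) and Jensen's inequality yield

$$-\log Z\le C\sqrt{t_0}+\sum_{\rm classes}\mathbf E\Gamma+C\log n\Big(\frac n{\sqrt{t_*}}+\sum_{\rm classes}\big(2^{-t_*/t}\,\mathbf EN+1\big)\Big).\tag{10}$$

*Sizes of the classes.* By (6), particles enter the class $(u,t)$ at mean rate at most $C/\sqrt t$, and on average at most $Cn/\sqrt t$ particles are free at time $t$. With $\rho=\max\{t/n,n/t\}$, this gives

$$\mathbf EN\le C\min\{\sqrt t,\ n/\sqrt t\}=C\sqrt{n/\rho}.\tag{11}$$

Since the $t_i$ form a geometric sequence, $\sum2^{-t_*/t}\,\mathbf EN\le Cn/\sqrt{t_*}$. The first and last terms of (10) are therefore $O(\sqrt n)$. By concavity and (11),

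$$(n/\sqrt t)^{1/4}\,\mathbf EN^{3/4}\le C\sqrt n\,\rho^{-1/4},$$

and these terms also sum to $O(\sqrt n)$.

*The terms containing $D$.* Put $\kappa=\kappa_u(t/2)$. Cauchy–Schwarz gives $q_{3w}(u,u)\ge q_t(u,u)\ge\kappa^2/n$, so $D\le4\rho/\kappa^2$. By (8), $\log D\le C(\log n+t/n)$. Hence the terms $\log^4n\log D$ sum to at most $C\log^7 n$. The boundedly many classes with $t<2t_0$ satisfy $\mathbf EN\log D\le C\sqrt{t_0}\log n=C\sqrt n$.

For $t\ge2t_0$, we use the fact that a node which is hard to leave is also hard to reach. Apply (6) to the free particles at time $t/2$, and use the symmetry of $q$:

$$\mathbf EN\le\frac C{\sqrt t}\int_{t/2}^{3t/4}\sum_vq_s(v,u)\,ds\le C\sqrt t\,\kappa.\tag{12}$$

If $\kappa\ge1/\rho$, we use (11). Otherwise we use (12), noting that $\kappa\log(8\rho/\kappa^2)$ increases on $(0,1]$ and that $\sqrt t/\rho\le\sqrt{n/\rho}$. In both cases

$$\mathbf EN\log D\le C\sqrt{n/\rho}\,\log(8\rho^3).$$

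These terms sum to $O(\sqrt n)$. Thus $-\log Z\le C\sqrt n$, and Lemma 3 completes the proof. $\square$

## VI. Conclusions

With unit attractive weight and a connected attractive graph, repulsion cannot prevent consensus, but one link can delay it far beyond any polynomial time. For symmetric selection probabilities bounded below by a small constant, the worst-case expected time is $\exp(\Theta(\sqrt n))$ for any fixed positive number of repulsive links. When this number grows with $n$, our bounds leave a polylogarithmic gap in the exponent. Closing that gap, and determining how far the states spread before they agree, remain open.

## Appendix

*Proof of Lemma 1.* Divide $\mathcal G_{\rm att}$ into layers by distance from the set of left roots. All nodes of layer $j$ have the same total rate $\lambda_j$ to layer $j-1$, and the same total rate $\mu_j$ to layer $j+1$. Hence $\varphi_t$ is constant on layers. Let $\Delta_j$ be its value on layer $j$ minus its value on layer $j+1$. Then

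$$\dot\Delta_j=\lambda_j\Delta_{j-1}-(\mu_j+\lambda_{j+1})\Delta_j+\mu_{j+1}\Delta_{j+1},$$

with the missing boundary rates equal to zero. This system preserves nonnegativity, so $\varphi_t$ is nonincreasing from left to right. Its total mass is $m$, and therefore $\varphi_t\le2m/n$ on the right half of the graph. The same holds for $\varphi'_t$ on the left half, which proves (i).

Let $R$ be the sum, over consecutive pairs of layers, of the reciprocal of the total weight between them. By (1), $R\le C/m$. Put $\chi_t=\varphi_t-(m/n)\mathbf 1$ and $g=\int_0^\infty\chi_t\,dt$. Then $g$ has mean zero, is constant on layers, and solves $L_{\rm att}g=\chi_0$. For a left root $a$, Cauchy–Schwarz across the layers gives

$$g(a)^2\le R\,\langle g,L_{\rm att}g\rangle=Rm\,g(a).$$

So $g(a)\le C$. Since $\varphi_t(v)\le m/n+\chi_t(a)$ and $\chi_t(a)\ge0$, statement (ii) follows.

Finally, $\|\chi_t\|_2^2=m\chi_{2t}(a)$ is nonincreasing and has integral at most $Cm$. Thus $\|\chi_t\|_2^2\le Cm/t$, and Cauchy–Schwarz gives (iii). $\square$

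*Proof of Lemma 2.* For a segment $e$ of length $s(e)$, let $\psi_e$ equal one at the two ends of $e$, vanish at all other junctions, and be harmonic inside every segment. Then $\psi_e=1$ on $e$, and it is supported on $e$ and at most four adjacent segments. By (1), these have lengths within a factor four of $s(e)$.

It follows that $\sum_v\psi_e(v)\le Cs(e)$. Moreover, $L_{\rm att}\psi_e$ is supported on at most six junctions, where its absolute value is at most $C/s(e)$. For $X_e=\langle\psi_e,\eta\rangle$, formula (2) gives

$$\mathcal A(X_e^2)\ge\sum_{v\in e}c_v-C.$$

Put $Q=\sum_eX_e^2$. Summing over the at most $3mM$ segments gives $\mathcal AQ\ge B-CmM$. Also $Q\le C\sum_es(e)^2\le CMn$. Each node lies in boundedly many supports, so a flip changes $Q$ by at most $CM$. $\square$

*Proof of Lemma 6.* First, $1/D\le\int_0^wq_s(u,u)\,ds\le1/2$.

For a particle started from $u$ at time $s$, the event that its next alarm is a mark at $u$ at time $s'$ has density $q_{s'-s}(u,u)$. This is at least $1/(Dw)$ when $0\le s'-s\le3w$. So, at the cost of a factor $D^{-N}$, we may assume that the particles restart from $u$ at independent uniform times in $[w,2w]$.

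Let $\mathbf P_1$ be the law of one restarted particle. Let $\mathcal E$ be the event that its next alarm is a mark at $u$ in $[3w,4w]$. Then $\mathbf P_1(\mathcal E)\ge1/D$. At the cost of another factor $D^{-N}$, we may assume that the $N$ paths, continued after any deletion, are independent with law $\nu=\mathbf P_1(\cdot\mid\mathcal E)$.

Designate $\lceil N/2\rceil$ particles as *targets*. The rule deletes any other particle when it meets a target during $[2w,3w]$. We now estimate the probability of such a meeting.

For $s\in[2w,3w]$, let $\pi_s(z)$ be the $\mathbf P_1$-probability of being at $z$ at time $s$ with no alarm so far. Let

$$g_s(z)=\int_{3w}^{4w}q_{s'-s}(z,u)\,ds'$$

be the probability of completing $\mathcal E$ from there. Call $(z,s)$ *good* if $\pi_s(z)\ge1/(4nD)$ and $g_s(z)\ge1/(4D)$.

Under $\nu$, the probability of being at $z$ at time $s$ is at most $D\pi_s(z)g_s(z)$. Each of the two conditions therefore fails with probability at most $1/4$. Consequently, with $\nu$-probability at least $1/3$, a path $\omega$ spends time at least $w/4$ at good points.

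Fix such a path $\omega$. Before its next alarm, an independent particle with law $\mathbf P_1$ spends expected time at least $w/(16nD)$ at good points of $\omega$. By (6) and the strong Markov property, the expected time spent there after a first visit is at most $C\sqrt w$. So a visit occurs with probability at least $c\sqrt w/(nD)$. After the first visit, $\mathcal E$ has conditional probability at least $1/(4D)$. A target with law $\nu$ therefore meets $\omega$ with probability at least $c\sqrt w/(nD^2)$.

The targets are independent, so a given non-target meets at least one of them with probability at least

$$\sigma=c\min\Big\{1,\frac{N\sqrt w}{nD^2}\Big\}\ge\frac c{D^2}\Big(1+\frac n{N\sqrt w}\Big)^{-1}.$$

Given the targets, the other paths are independent and identically distributed. By Jensen's inequality, all of them are deleted with probability at least $\sigma^{\lfloor N/2\rfloor}$. The required event thus has probability at least $D^{-2N}\sigma^{\lfloor N/2\rfloor}$. The lemma follows from $\log(1+z)\le Cz^{1/4}$. $\square$

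## References

[1] G. Shi, A. Proutiere, M. Johansson and K. H. Johansson, "Randomized consensus with attractive and repulsive links," arXiv:1309.2574, 2013.

[2] G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson, "The evolution of beliefs over signed social networks," *Operations Research*, 2016; arXiv:1307.0539.

[3] G. Shi, C. Altafini and J. S. Baras, "Dynamics over signed networks," *SIAM Review*, 2019; arXiv:1706.03362.

[4] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automatic Control*, 2013.

[5] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, 1975.

[6] R. I. Oliveira, "On the coalescence time of reversible random walks," *Trans. Amer. Math. Soc.*, 2012; arXiv:1009.0664.

[7] C. Cooper, R. Elsässer, H. Ono and T. Radzik, "Coalescing random walks and voting on graphs," arXiv:1204.4106, 2012.

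[8] C. Cooper, M. Dyer, A. Frieze and N. Rivera, "Discordant voting processes on finite graphs," arXiv:1604.06884, 2016.

[9] E. Andjel, G. Maillard and T. S. Mountford, "Ergodic behaviour of 'signed voter models'," arXiv:0709.3468, 2007.

[10] I. Benjamini, E. Foxall, O. Gurel-Gurevich, M. Junge and H. Kesten, "Site recurrence for coalescing random walk," arXiv:1510.04721, 2015.

[11] J. T. Cox, R. Durrett and E. A. Perkins, "Voter model perturbations and reaction diffusion equations," *Astérisque* 349, 2013.

[12] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, 2018; arXiv:1505.08010.
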